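\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Type}{\mathtt{Type}}
\newcommand{\UR}{\mathsf{UR}}
\newcommand{\Coh}{\mathsf{Coh}}
\newcommand{\Tot}{\mathsf{Tot}}
\newcommand{\refl}{\mathsf{refl}}
\newcommand{\id}{\mathsf{id}}
\newcommand{\EquivPi}{\mathsf{Equiv}_\Pi}
\newcommand{\univ}[1]{\mathsf{univ}_{#1}}
\newcommand{\rel}[1]{\llbracket #1\rrbracket}
\newcommand{\defeq}{\triangleq}
\newcommand{\CC}{\ensuremath{\mathrm{CC}_\omega}}
\newcommand{\CICU}{\ensuremath{\mathrm{CIC}_u}}

\title{Univalent Parametricity by Reindexing:\\
A Short Proof of the Abstraction Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
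The abstraction theorem of univalent parametricity, due to Tabareau, Tanter and
Sozeau, equips every type of the Calculus of Constructions with predicative
universes with a relation, an equivalence, and a proof that the two agree. Its
delicate step is to establish this agreement for dependent products while
keeping the computational content of transport. We show that the elementary
reindexing lemma that builds the equivalence between two products also yields
the agreement, when it is applied to the type of related pairs. Together with
one other elementary lemma, this gives a short and complete proof of the
theorem, for the original translation into the Calculus of Inductive
Constructions with univalence and implicit, cumulative universe levels. As in
the original, the only axiom used for products is function extensionality, and
their two transport functions introduce no axiom.
\end{abstract}

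\section{Introduction}
\label{sec:intro}

There are two ways to say that two types are the same: give conversions between
them, or say which of their elements correspond. \emph{Univalent
parametricity}, introduced by Tabareau, Tanter and Sozeau~\cite{TTS18,TTS21},
asks for both. It relates types $A$ and $B$ by a relation $R$, an equivalence
$e : A\simeq B$, and a proof of the \emph{coherence condition}
\[
  R\,a\,b \;\simeq\; (a = e^{-1}\,b) \qquad\text{for all } a:A,\ b:B .
\]
Their main result, the abstraction theorem~\cite[\S5.2]{TTS21}, says that under
univalence every well-typed term respects such data. It is what allows programs
and proofs to be moved from one representation to another.

Suppose for instance that $A$ and $B$ are the unary and the binary natural
numbers. A function $f : A\to A$ corresponds to $g : B\to B$ when the two send
related arguments to related results. On the other hand, $g$ can be converted
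into the function $e^{-1}\circ g\circ e$ on unary numbers. Coherence at the
function type says that $f$ corresponds to $g$ exactly when
$f = e^{-1}\circ g\circ e$.

\paragraph{The Challenge of Coherence.}
In this example both sides are propositions, so two implications suffice. In
general they are arbitrary types, and the relation between results may depend
on the proof that the arguments are related. One must then show that two maps
full of transports are mutually inverse. The original proof does this by
commuting transports with functions, and leaves the calculation to a Coq
development. A direct appeal to univalence would avoid the calculation but, as
its authors point out, the resulting conversions would not compute.

\paragraph{One Lemma, Used Twice.}
A dependent product is unchanged, up to equivalence, when its domain and its
factors are replaced by equivalent ones. This \emph{reindexing} lemma is the
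usual way to obtain the equivalence between two products. Our observation is
that it proves coherence too. The statement that $f$ and $g$ are related is
itself a product, over the type of triples $(a;b;r)$ with $r : R\,a\,b$. The
map $a\mapsto(a;e\,a;r_a)$, where $r_a$ comes from the coherence of $R$, is an
equivalence from $A$ to this type. Reindexing along it turns the product into
the pointwise equality of $f$ with the conversion of $g$. Because the first two
components of the triple are literally $a$ and $e\,a$, there is no transport to
remove afterwards.

We prove reindexing and one other lemma in \S\ref{sec:equiv}, and apply them to
universes and products in \S\ref{sec:ur}. The induction on typing derivations
is in \S\ref{sec:abstraction}. In \S\ref{sec:related} we compare the proof with
earlier ones, including the short folklore argument by contractibility, and
\S\ref{sec:conclusion} concludes.

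\medskip\noindent\textbf{Scope and credit.}
We keep the translation of~\cite{TTS21}, its source calculus \CC{} with a
predicative hierarchy of universes, and its target calculus, whose implicit
conventions on universe levels are spelled out in \S\ref{sec:calculi}. The
extensions to $\mathtt{Prop}$ and to inductive types are separate
from the abstraction theorem in~\cite{TTS21}, and are not revisited. Our
contribution is the proof of coherence for products. The statements of the two
lemmas are standard, the argument for the universe is a repackaging of the
original one, and the syntactic induction follows~\cite{BJP12,KL12}. All of
them are proved below. The proof has not been machine-checked.

\section{Two Lemmas are Enough}
\label{sec:equiv}

We first list the textbook facts that we use (\S\ref{sec:facts}), and then
prove a lemma on graphs (\S\ref{sec:graph}) and a lemma on products
(\S\ref{sec:reindex}). This section and the next take place inside intensional
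type theory with $\Pi$, $\Sigma$ and identity types. We write $\equiv$ for
conversion, $(a;b;c)$ for nested pairs, and $t.1$, $t.2$, $t.3$ for the
components of a triple.

\subsection{Type Equivalences and Univalence}
\label{sec:facts}

An \emph{equivalence} $e : A\simeq B$ consists of functions $e : A\to B$ and
$e^{-1} : B\to A$, equalities $\eta_a : e^{-1}(e\,a)=a$ and
$\epsilon_b : e\,(e^{-1}b)=b$, and an adjunction condition that we never need
to unfold. For $p : x=y$ and a family $P$, we write $p_* : P\,x\to P\,y$ for
transport. Besides path induction, we use the following from~\cite{HoTT}.

\begin{itemize}
\item[(E1)] Two functions that are pointwise inverse to each other are the two
  functions of an equivalence~\cite[Theorem~4.2.3]{HoTT}. Hence identities and
  transports are equivalences, and so are inverses and composites of
  equivalences, with the evident functions in both directions. Also, if $g$ and
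  $g\circ f$ are equivalences, so is $f$~\cite[Theorem~4.7.1]{HoTT}.
\item[(E2)] \emph{Function extensionality}: $(f=g)\simeq\Pi x.\ f\,x=g\,x$. It
  implies that currying is an equivalence between
  $\Pi (t:\Sigma x.\,P\,x).\ C\,t$ and
  $\Pi x\,y.\ C\,(x;y)$~\cite[\S2.15]{HoTT}.
\item[(E3)] \emph{Univalence}: for $A,B:\Type_i$, the canonical map
  $(A=B)\to(A\simeq B)$ is an equivalence.
\end{itemize}

Fact (E1) needs no axiom. Although (E3) implies (E2)~\cite[\S4.9]{HoTT}, we
keep them as separate constants in order to see where each is used.

\subsection{Graphs}
\label{sec:graph}

The \emph{total space} of a relation $R : X\to Y\to\Type$ is the type
$\Tot\,R\defeq\Sigma(x:X)(y:Y).\ R\,x\,y$. The first lemma says that the graph
of a function is equivalent to its domain.

\begin{lemma}[Graph]
\label{lem:graph}
Let $m : Y\to X$, and let $c_{x,y} : R\,x\,y\simeq(x=m\,y)$ for all $x$ and
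$y$. Then the projection $\pi : \Tot\,R\to Y$, $\pi\,t\defeq t.2$, is an
equivalence.
\end{lemma}

\begin{proof}
Put $\iota\,y\defeq(m\,y;\,y;\,c^{-1}\refl)$, so that $\pi(\iota\,y)\equiv y$.
For fixed $y$, path induction on $x$ and $p : x=m\,y$ gives
$\iota\,y=(x;y;c^{-1}p)$. For $r : R\,x\,y$, take $p\defeq c\,r$ to get
$\iota\,y=(x;y;c^{-1}(c\,r))=(x;y;r)$. Conclude by (E1).
\end{proof}

\subsection{Reindexing}
\label{sec:reindex}

Let $P$ and $Q$ be families over $X$ and $Y$. An equivalence $h : X\simeq Y$
and a family of equivalences $k_x : Q\,(h\,x)\simeq P\,x$ determine a
\emph{reindexing map}
\[
  \langle h,k\rangle : (\Pi y.\ Q\,y)\to(\Pi x.\ P\,x),
  \qquad
  \langle h,k\rangle\,g\defeq\lambda x.\ k_x\,(g\,(h\,x)).
\]

\begin{lemma}[Reindexing]
\label{lem:reindex}
Assume function extensionality. Then $\langle h,k\rangle$ is an equivalence.
Its inverse is $\langle h^{-1},\bar k\rangle$, where
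$\epsilon_y : h\,(h^{-1}y)=y$ and
\[
  \bar k_y\defeq(\epsilon_y)_*\circ(k_{h^{-1}y})^{-1}
  \;:\; P\,(h^{-1}y)\simeq Q\,y .
\]
\end{lemma}

\begin{proof}
Write $\Phi\defeq\langle h,k\rangle$ and
$\Psi\defeq\langle h^{-1},\bar k\rangle$. Cancelling $k$ against its inverse,
we find
\[
  \Psi\,(\Phi\,g)\,y \;=\; (\epsilon_y)_*\bigl(g\,(h\,(h^{-1}y))\bigr)
  \;=\; g\,y,
\]
since $p_*(g\,z)=g\,y$ for every $p : z=y$, by path induction. By (E2),
$\Psi\,(\Phi\,g)=g$.

We have shown that every reindexing map has a left inverse. But $\Psi$ is a
reindexing map, so it has a left inverse $\Theta$. Then
$\Phi\,g=\Theta\,(\Psi\,(\Phi\,g))=\Theta\,g$ for all $g$, and therefore
$\Phi\,(\Psi f)=\Theta\,(\Psi f)=f$ for all $f$. Conclude by (E1).
\end{proof}

With $h=\id$, the lemma allows us to apply equivalences under a $\Pi$.

\section{Univalent Relations}
\label{sec:ur}

For $A,B:\Type_i$, the type of \emph{univalent relations} of~\cite{TTS21} is
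\begin{align*}
  \UR_i\,A\,B &\defeq \Sigma(R : A\to B\to\Type_i)(e : A\simeq B).\ \Coh\,R\,e,\\
  \Coh\,R\,e &\defeq \Pi a\,b.\ R\,a\,b\simeq(a=e^{-1}b).
\end{align*}
It lives in $\Type_{i+1}$. We construct univalent relations for the two type
formers of \CC.

\subsection{Univalent Relations on the Universe}
\label{sec:universe}

\begin{proposition}
\label{prop:universe}
Assume univalence. There is a term
$\univ{\Type_i} : \Pi(A\,B:\Type_i).\ \UR_i\,A\,B\simeq(A=B)$. Consequently
$(\UR_i;\,\id;\,\univ{\Type_i}) : \UR_{i+1}\,\Type_i\,\Type_i$.
\end{proposition}

\begin{proof}
The type $\UR_i\,A\,B$ is the total space of $\Coh$. Put
$m\,e\defeq\lambda a\,b.\ (a=e^{-1}b)$. Univalence under the binders, followed
by function extensionality for $b$ and for $a$, gives
\[
  \Coh\,R\,e \;\simeq\; (\Pi a\,b.\ R\,a\,b=m\,e\,a\,b) \;\simeq\; (R=m\,e).
\]
By Lemma~\ref{lem:graph} and univalence,
$\UR_i\,A\,B\simeq(A\simeq B)\simeq(A=B)$.
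\end{proof}

\subsection{Univalent Relations on Dependent Products}
\label{sec:product}

\begin{proposition}
\label{prop:product}
Assume function extensionality. Let $A,B:\Type_i$, $P : A\to\Type_j$ and
$Q : B\to\Type_j$, and let
\[
  \alpha : \UR_i\,A\,B, \qquad
  \beta : \Pi a\,b.\ \alpha.1\,a\,b\to\UR_j\,(P\,a)\,(Q\,b).
\]
Put $F\,f\,g\defeq\Pi a\,b\,(r:\alpha.1\,a\,b).\ (\beta\,a\,b\,r).1\,(f\,a)\,(g\,b)$.
There are terms
\[
  \EquivPi : (\Pi a.\ P\,a)\simeq(\Pi b.\ Q\,b), \qquad
  \univ{\Pi} : \Coh\,F\,\EquivPi .
\]
Consequently
$(F;\EquivPi;\univ{\Pi}) : \UR_{\max(i,j)}\,(\Pi a.\ P\,a)\,(\Pi b.\ Q\,b)$.
\end{proposition}

\begin{proof}
Write $R,e,c$ for the components of $\alpha$ and, for $t : \Tot\,R$, write
$S_t,e_t,c_t$ for those of $\beta\;t.1\;t.2\;t.3$. Using
$\eta_a^{-1} : a=e^{-1}(e\,a)$, define
\[
  s : A\to\Tot\,R, \qquad s\,a\defeq\bigl(a;\ e\,a;\ c^{-1}(\eta_a^{-1})\bigr).
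\]
We have $\pi\,(s\,a)\equiv e\,a$, and $\pi$ is an equivalence by
Lemma~\ref{lem:graph}. So $s$ is an equivalence, by (E1).

First reindex along $e$, with the equivalences
$e_{s\,a}^{-1} : Q\,(e\,a)\simeq P\,a$. By Lemma~\ref{lem:reindex}, the map
\[
  D : (\Pi b.\ Q\,b)\to(\Pi a.\ P\,a), \qquad
  D\,g\defeq\lambda a.\ e_{s\,a}^{-1}\,(g\,(e\,a))
\]
is an equivalence. Let $\EquivPi$ be its inverse, so that
$\EquivPi^{-1}\,g\equiv D\,g$.

Now fix $f$ and $g$, and reindex along $s$. The family
$t\mapsto S_t\,(f\;t.1)\,(g\;t.2)$ takes the value
$S_{s\,a}\,(f\,a)\,(g\,(e\,a))$ at $s\,a$, and by the definition of $D$,
\[
  c_{s\,a}\,(f\,a)\,(g\,(e\,a)) \;:\;
  S_{s\,a}\,(f\,a)\,(g\,(e\,a))\;\simeq\;(f\,a=D\,g\,a).
\]
Currying, Lemma~\ref{lem:reindex} and function extensionality therefore give
\[
  F\,f\,g
  \;\simeq\; \bigl(\Pi(t:\Tot\,R).\ S_t\,(f\;t.1)\,(g\;t.2)\bigr)
  \;\simeq\; \bigl(\Pi(a:A).\ f\,a=D\,g\,a\bigr)
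  \;\simeq\; (f=D\,g).
\]
This is $\univ{\Pi}\,f\,g$.
\end{proof}

\section{The Abstraction Theorem}
\label{sec:abstraction}

What remains is the induction that every proof of the theorem shares with
ordinary parametricity. We fix the calculi (\S\ref{sec:calculi}), carry out the
induction (\S\ref{sec:translation}), and then read off where axioms occur
(\S\ref{sec:effective}).

\subsection{Source and Target}
\label{sec:calculi}

The terms of \CC{} are $\Type_i$, $x$, $t\,u$, $\lambda x{:}A.\,t$ and
$\Pi x{:}A.\,B$. Subtyping $\le$ is the least preorder that contains conversion
and $\Type_i\le\Type_{i+1}$, and for which $B\le C$ implies
$\Pi x{:}A.\,B\le\Pi x{:}A.\,C$. The empty context is well formed, and the
other rules are:
\begin{gather*}
  \frac{\Gamma\vdash A:\Type_i}{\vdash\Gamma,x:A}\ \textsc{Ext}
  \qquad
  \frac{\vdash\Gamma\quad(x:A)\in\Gamma}{\Gamma\vdash x:A}\ \textsc{Var}
  \qquad
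  \frac{\vdash\Gamma}{\Gamma\vdash\Type_i:\Type_{i+1}}\ \textsc{Univ}
  \\[1ex]
  \frac{\Gamma\vdash A:\Type_i\quad\Gamma,x:A\vdash B:\Type_j}
       {\Gamma\vdash\Pi x{:}A.\,B:\Type_{\max(i,j)}}\ \textsc{Prod}
  \qquad
  \frac{\Gamma\vdash t:\Pi x{:}A.\,B\quad\Gamma\vdash u:A}
       {\Gamma\vdash t\,u:B\{u/x\}}\ \textsc{App}
  \\[1ex]
  \frac{\Gamma\vdash\Pi x{:}A.\,B:\Type_i\quad\Gamma,x:A\vdash t:B}
       {\Gamma\vdash\lambda x{:}A.\,t:\Pi x{:}A.\,B}\ \textsc{Lam}
  \qquad
  \frac{\Gamma\vdash t:A\quad\Gamma\vdash B:\Type_i\quad A\le B}
       {\Gamma\vdash t:B}\ \textsc{Sub}
\end{gather*}

The target \CICU, with judgment $\vdash_u$, is the Calculus of Inductive
Constructions with the axioms of \S\ref{sec:facts}. We need only its $\Sigma$
and identity types on top of the rules above, and we use weakening, substitution
and subject reduction freely.

The translation of~\cite{TTS21} leaves universe levels implicit, and we read
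this as follows. Pairs and projections are unannotated, and $\Sigma$, equality
and the axioms are available at every level with no level annotation. Subtyping
is covariant on $\Sigma$ types, as in~\cite{Luo89}. We use covariance only to
obtain
\begin{equation}
\label{eq:cumul}
  \UR_i\,A\,B\le\UR_{i+1}\,A\,B .
\end{equation}
This inclusion is forced by the statement of the theorem, applied to
$X:\Type_i\vdash X:\Type_{i+1}$. It is not needed if the source is taken
without cumulativity.

\subsection{The Translation and its Correctness}
\label{sec:translation}

Each source variable $x$ comes with two fresh variables $x'$ and
$x^\varepsilon$, and $t'$ denotes $t$ with all its variables primed.
Figure~\ref{fig:translation} recalls the translation. There, $\EquivPi(\vec v)$
and $\univ{\Pi}(\vec v)$ are the terms of Proposition~\ref{prop:product} with
$\vec v$ substituted for $A,B,\alpha,P,Q,\beta$. Their construction mentions no
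universe, so they are the same terms for all $i$ and $j$, and the translation is
a function on raw terms.

\begin{figure}[ht]
\begin{align*}
  [\Type_i] &\defeq (\UR_i;\ \id;\ \univ{\Type_i})\\
  [\Pi x{:}A.\,B] &\defeq
    \bigl(\lambda f\,g.\ \Pi(x:A)(x':A')(x^\varepsilon:\rel{A}\,x\,x').\
      \rel{B}\,(f\,x)\,(g\,x');\\
    &\qquad \EquivPi(\vec v);\ \univ{\Pi}(\vec v)\bigr)\\
    &\qquad\text{where }\vec v =
      A,\ A',\ [A],\ \lambda x{:}A.\,B,\ \lambda x'{:}A'.\,B',\
      [\lambda x{:}A.\,B]\\
  [x] &\defeq x^\varepsilon\\
  [\lambda x{:}A.\,t] &\defeq
    \lambda(x:A)(x':A')(x^\varepsilon:\rel{A}\,x\,x').\ [t]\\
  [t\,u] &\defeq [t]\;u\;u'\;[u]\\[1ex]
  \rel{A} &\defeq [A].1\\
  \rel{\cdot} &\defeq \cdot\\
  \rel{\Gamma,x:A} &\defeq
    \rel{\Gamma},\ x:A,\ x':A',\ x^\varepsilon:\rel{A}\,x\,x'
\end{align*}
\caption{The univalent parametricity translation
(from~\cite[Figure~4]{TTS21})}
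\label{fig:translation}
\end{figure}

\begin{lemma}
\label{lem:syntax}
For source terms $t,u,A,B$ and target terms $v,w$:
\begin{enumerate}
\item $[t\{u/x\}]$ is the term $[t]\theta$, where
  $\theta\defeq\{u/x,\ u'/x',\ [u]/x^\varepsilon\}$;
\item if $t\equiv u$, then $[t]\equiv[u]$;
\item if $A\le B$, then $\rel{A}\,v\,w\le\rel{B}\,v\,w$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) For any source term $M$, the terms $M\theta$ and $M'\theta$ are $M\{u/x\}$
and $(M\{u/x\})'$. Proceed by induction on $t$. The case of a variable is
immediate. Every other clause of the translation inserts the immediate subterms
of $t$, their primed copies and their translations into a fixed expression with
no other free variables.

(2) By (1), $[(\lambda x{:}A.\,t)\,u]$ reduces in three $\beta$-steps to
$[t\{u/x\}]$. If the conversion of the two calculi includes $\eta$, then
$[\lambda x{:}A.\,t\,x]$ with $x$ not free in $t$ reduces in three $\eta$-steps
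to $[t]$. Steps inside a term follow by congruence, given the shape of the
clauses just described.

(3) Use induction on the derivation of $A\le B$, for all $v$ and $w$.
Conversion is (2), the case of universes is \eqref{eq:cumul}, and transitivity
is immediate. For products, apply the induction hypothesis to $v\,x$ and
$w\,x'$ under the binders $x,x',x^\varepsilon$.
\end{proof}

\begin{theorem}[Abstraction theorem]
\label{thm:abstraction}
For the calculi \CC{} and \CICU{} of \S\ref{sec:calculi}, if
$\Gamma\vdash t:A$ then $\rel{\Gamma}\vdash_u[t]:\rel{A}\,t\,t'$.
\end{theorem}

\begin{proof}
We argue by induction on derivations, and prove at the same time that
$\rel{\Gamma}$ is well formed. Two remarks apply throughout. First, once
$\rel{\Gamma}$ is well formed, a judgment $\Gamma\vdash t:A$ yields $t:A$ and
$t':A'$ in $\rel{\Gamma}$, by renaming and weakening. Second, $[\Type_i]$ is
well typed for every $i$ by Proposition~\ref{prop:universe}, and
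$\rel{\Type_i}\equiv\UR_i$. So for a judgment $\Gamma\vdash A:\Type_i$, the
conclusion of the theorem amounts to $[A]:\UR_i\,A\,A'$, and it implies
$\rel{A}:A\to A'\to\Type_i$.

\begin{itemize}
\item \textsc{Ext} and \textsc{Var}. By the two remarks, the three declarations
  added to $\rel{\Gamma}$ are well formed. The third one is
  $[x]:\rel{A}\,x\,x'$.
\item \textsc{Univ}. This is Proposition~\ref{prop:universe}.
\item \textsc{Prod}. The induction hypotheses give $[A]:\UR_i\,A\,A'$ and,
  after abstraction,
  $[\lambda x{:}A.\,B]:\Pi x\,x'\,x^\varepsilon.\ \UR_j\,B\,B'$. Apply
  Proposition~\ref{prop:product} to $\vec v$. Its relation $F$ is convertible
  to the first component of $[\Pi x{:}A.\,B]$.
\item \textsc{Lam}. The second premise gives
  $[\lambda x{:}A.\,t]:\Pi x\,x'\,x^\varepsilon.\ \rel{B}\,t\,t'$. This type is
  convertible to
  $\rel{\Pi x{:}A.\,B}\,(\lambda x{:}A.\,t)\,(\lambda x{:}A.\,t)'$, which is
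  well formed by the induction hypothesis for the first premise.
\item \textsc{App}. The type of $[t]$ reduces to
  $\Pi x\,x'\,x^\varepsilon.\ \rel{B}\,(t\,x)\,(t'\,x')$, and
  $[u]:\rel{A}\,u\,u'$. So $[t]\,u\,u'\,[u]$ has type
  $(\rel{B}\theta)\,(t\,u)\,(t'\,u')$, which is
  $\rel{B\{u/x\}}\,(t\,u)\,(t\,u)'$ by Lemma~\ref{lem:syntax}(1).
\item \textsc{Sub}. The type $\rel{B}\,t\,t'$ is well formed by the two
  remarks, and $\rel{A}\,t\,t'\le\rel{B}\,t\,t'$ by
  Lemma~\ref{lem:syntax}(3).\qedhere
\end{itemize}
\end{proof}

\subsection{Effectiveness}
\label{sec:effective}

The original proof restricts the use of axioms~\cite[\S7.4]{TTS21}, and ours
obeys the same restrictions. Univalence occurs only in $\univ{\Type_i}$. The
product case uses only function extensionality, and by Lemma~\ref{lem:reindex}
the two functions of $\EquivPi$ are convertible to
\[
  f\mapsto\lambda b.\ (\epsilon_b)_*\bigl(e_{s\,(e^{-1}b)}\,(f\,(e^{-1}b))\bigr)
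  \qquad\text{and}\qquad
  g\mapsto\lambda a.\ e_{s\,a}^{-1}\,(g\,(e\,a)).
\]
These terms mention the function $s$, but not the proof that it is an
equivalence. They thus contain no axiom beyond those already present in the
arguments of $\EquivPi$. As in the original, such an inherited axiom can still
block computation, for example when the domain is itself a function type.

Moreover, nothing has changed in what is being transported. If $E$ is any
equivalence coherent with $F$, such as the one of~\cite{TTS21}, then
$(f=D\,g)\simeq F\,f\,g\simeq(f=E^{-1}g)$. Taking $f\defeq D\,g$ shows that
$D\,g=E^{-1}g$.

\section{Related Work}
\label{sec:related}

\paragraph{Parametricity translations.}
The translation for ordinary parametricity and its correctness proof are due to
Bernardy, Jansson and Paterson~\cite{BJP12}; see also Keller and
Lasson~\cite{KL12}. Tabareau, Tanter and Sozeau~\cite{TTS18,TTS21} treat the
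universe by contracting a singleton, which is the content of our use of
Lemma~\ref{lem:graph} in \S\ref{sec:universe}. They obtain $\EquivPi$ from the
reindexing lemma, which is \texttt{equiv\_functor\_forall} in the HoTT
library~\cite{HoTTlib}, and then prove coherence by a separate calculation.
Proposition~\ref{prop:product} replaces that calculation by a second use of the
same lemma. The third component of our map $s$ is the witness of their Black Box
Fundamental Property~\cite[\S5.3]{TTS21}. Their proof of reindexing uses the
adjunction condition. Ours uses the classical argument that a monoid in which
every element has a left inverse is a group, so that the adjunction condition is
confined to (E1).

\paragraph{One-to-one correspondences.}
An equivalence can also be presented as a relation for which all the types
$\Sigma b.\ R\,a\,b$ and $\Sigma a.\ R\,a\,b$ are
contractible~\cite[Exercise~4.2]{HoTT}. Presentations of this kind are used by
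Altenkirch and Kaposi~\cite{AK18} and in higher observational type
theory~\cite{Shulman22}. They lead to the shortest earlier argument for products
that we know, which we regard as folklore. If $(a_b;r_b)$ is the center of
$\Sigma a.\ R\,a\,b$, then
\begin{align*}
  \Sigma g.\ F\,f\,g
  &\;\simeq\; \Pi b.\ \Sigma(y:Q\,b).\ \Pi a\,r.\ S_{(a;b;r)}\,(f\,a)\,y\\
  &\;\simeq\; \Pi b.\ \Sigma(y:Q\,b).\ S_{(a_b;b;r_b)}\,(f\,a_b)\,y,
\end{align*}
which is contractible, and one argues symmetrically for $\Sigma f.\ F\,f\,g$.

As a proof of Proposition~\ref{prop:product}, this already uses our tools:
contraction of singletons, currying, and instances of reindexing to work under
$\Pi$ and to remove a product over a contractible type. It also needs the
distributivity of $\Pi$ over $\Sigma$ and the closure of contractible types
under $\Pi$~\cite[Theorem~2.15.7, Lemma~3.11.6]{HoTT}. To pass between
correspondences and the triples required by the theorem, it further needs the
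characterization of equivalences by contractible fibers, and the fact that a
fiberwise map is an equivalence whenever its total map
is~\cite[Theorems~4.2.6, 4.4.3 and~4.7.7]{HoTT}. Our proof uses none of these
additional results. It has no symmetric second half and no change of
presentation.

Trocq, by Cohen, Crance and Mahboubi~\cite{Trocq24,Trocq25}, refines
one-to-one correspondences into records that hold, in each direction, a
function, two maps comparing the relation with its graph, and a cancellation
law. These records must be shown to present equivalences, and their fields must
be constructed for each type former. In return, Trocq handles relations weaker
than equivalences and can often avoid univalence, two goals that we do not
pursue.

\paragraph{Models in spans.}
Kapulkin and Lumsdaine~\cite{KL18,KL21} build models of type theory in
homotopical diagrams, among them spans whose legs are equivalences, and
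Bocquet~\cite{Bocquet22} uses a related model to prove external univalence.
Kapulkin and Lumsdaine handle products by comparing the components of a product
of diagrams with levelwise products, which respect equivalences. This is the
closest idea to ours, since $A\leftarrow\Tot\,R\to B$ is such a span. Their
result is semantic, covers more general diagram shapes, and does not treat
universes. For spans, its conclusion is that the legs of the new span are
equivalences, from which the coherence condition would still have to be
extracted. Reindexing along the section $s$, with $f$ and $g$ fixed, produces
that condition directly.

\section{Conclusion}
\label{sec:conclusion}

Beyond the usual syntactic induction, the abstraction theorem of univalent
parametricity for \CC{} rests on two facts: a graph is equivalent to its domain,
and a product can be reindexed along an equivalence. With univalence, the first
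fact settles the universe. It also shows that the type of related pairs is
equivalent to the domain of a product, after which the second fact gives both
the equivalence between products and its coherence.

\end{document}
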